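# Rank tests for incompletely observed factorial designs with repeated measurements: A short proof of wild bootstrap validity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Repeated measurements are often ordinal, tied or partly missing. For such data, Amro, Konietschke and Pauly calibrate three rank-based quadratic forms by a wild bootstrap and show that this is asymptotically valid. Their proof rests on two earlier theorems on rank statistics, a conditional central limit theorem and entrywise covariance calculations. We give a short proof that uses only textbook limit theorems. The original and the bootstrap estimators are written as the same function of two arrays of subject contributions. One second-moment bound then replaces both arrays by arrays of independent vectors. The argument covers all three statistics, ties and singular covariance matrices, under the null hypothesis and under alternatives. It also extends the theorem from Rademacher weights to all weights with mean zero and variance one.

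**Keywords:** Missing values; Quadratic forms; Rank tests; Repeated measures; Wild bootstrap.

## 1. Introduction

Longitudinal studies frequently record scores for which means have no interpretation, and they rarely obtain every planned measurement. Rank procedures for hypotheses about distribution functions address both problems. Brunner et al. (1999) and Domhof et al. (2002) studied Wald-type and ANOVA-type statistics for incomplete designs. The former approaches its $\chi^2$ limit slowly, while the limit of the latter depends on unknown covariances. For complete data, Friedrich et al. (2017) therefore took critical values from a wild bootstrap. Amro, Konietschke and Pauly (2021), henceforth AKP, extended this approach to missing values and added a rank version of the modified ANOVA-type statistic of Friedrich and Pauly (2018). Their main result, Theorem 4.2, is the validity of the bootstrap for all three statistics.

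The proof in AKP has four parts:

1. The asymptotic normality of the rank contrasts and the consistency of their covariance estimator are taken from Brunner et al. (1999).
2. The hypotheses of a conditional central limit theorem of Beyersmann et al. (2013) are verified, separately for diagonal and off-diagonal entries.
3. The bootstrap covariance estimator is compared with the original one by a further calculation, which uses that the squared weights equal one.
4. Each statistic is treated through the distribution theory of quadratic forms.

We know of no other proof of this theorem. The related work of Umlauft et al. (2017), Rubarth et al. (2022) and Dobler et al. (2026) concerns hypotheses about unweighted relative effects.

**The aims of this note** are (i) to derive the theorem from one estimate and one unconditional limit theorem, (ii) to assume no result on ranks or on the bootstrap, and (iii) to allow general weights. The main observation is that the procedure does only two things to the contributions of the subjects: it centers them and it multiplies them by weights. If each contribution is within $O(1/n)$ in $L^2$ of its counterpart in an independent array, both operations preserve this property. Thus the null distribution, the bootstrap distribution and both covariance estimators can be handled together.

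The tools themselves are classical. Our estimate comes from the counting of indices that underlies asymptotic equivalence theorems for rank statistics (Akritas and Brunner, 1997; Brunner et al., 1999). The use of two independent resamples to obtain a conditional limit is due to Hoeffding (1952); see Bücher and Kojadinovic (2019) for a general account. A joint central limit theorem for observed and sign-flipped scores is used by Hemerik et al. (2020). Our contribution is the common representation (S.1) below and the resulting shorter proof.

Sections 2 and 3 set up the model and the statistics, and Section 4 states the bootstrap theorems. Section 5 compares our assumptions with those of AKP. The proofs are collected in the supplement at the end.

Throughout, $|\cdot|$ is the Euclidean norm of a vector or matrix, $\|Y\|=(E|Y|^2)^{1/2}$, and $B^+$ is the Moore–Penrose inverse of $B$. Limits are taken as $n\to\infty$, and $O$-terms are uniform over subjects.

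## 2. Statistical model and hypotheses

There are $n$ independent subjects, divided into $a$ groups and scheduled for $d$ time points, with $a$ and $d$ fixed. We write $s,t$ for subjects and $u,v$ for the $ad$ *cells*, that is, pairs of a group and a time point. Put $\lambda_{su}=1$ if subject $s$ provides an observation $X_{su}$ in cell $u$, and $\lambda_{su}=0$ otherwise. Any term with a factor $\lambda_{su}=0$ is read as zero. The indicators are fixed; random ones are treated in Section 5.

The observations of subject $s$ form a vector $X_s$ with arbitrary dependence between its components, and $X$ denotes all the data. Observations in cell $u$ have the normalized distribution function
$$
F_u(x)=E\,c(x-X_{su}),\qquad c(x)=\mathbf 1\{x>0\}+\tfrac12\mathbf 1\{x=0\}.
$$
For $F=(F_u)_u$ and a contrast matrix $C\neq0$, the null hypothesis is $H_0:CF=0$.

Let $m_u=\sum_s\lambda_{su}$ and $N=\sum_u m_u$, and set
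$$
H(x)=\frac1N\sum_{s,u}\lambda_{su}F_u(x),\qquad
\hat H(x)=\frac1N\sum_{s,u}\lambda_{su}\,c(x-X_{su}).
$$
The mid-rank of $X_{su}$ is $R_{su}=N\hat H(X_{su})+\frac12$, and $\bar R_u$ denotes the mean rank in cell $u$. The relative effects $p_u=\int H\,dF_u$ are estimated by the vector $\hat p$ with entries
$$
\hat p_u=\frac1{m_u}\sum_s\lambda_{su}\hat H(X_{su}).
$$

For a bounded measurable function $g$, we define the *contribution of subject $s$* as
$$
L_s(g)=\sqrt n\,\Lambda_s\Big(g(X_{su})-\int g\,dF_u\Big)_u\in\mathbb R^{ad},
\qquad \Lambda_s=\operatorname{diag}(\lambda_{su}/m_u)_u. \tag{2.1}
$$
In this notation, the block diagonal covariance matrix in equation (2.9) of AKP is
$$
V_n=\sum_s E\,L_s(H)L_s(H)^T .
$$

**Assumption 1.** $\liminf_n\min_u m_u/n>0$.

**Assumption 2.** $V_n\to V$, where $V$ may be singular.

Assumption 1 is weaker than its counterpart in AKP, which requires $m_u/n$ to converge to a limit that depends only on the group. Assumption 2 names the limit $V$ that also appears in their theorem. Section 5 shows how to dispense with it.

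## 3. Test statistics and their limits

With $\Delta_{uv}=\sum_s\lambda_{su}\lambda_{sv}$, the covariance estimator of Brunner et al. (1999) has entries
$$
\hat V_n(u,v)=\frac{n\sum_s\lambda_{su}\lambda_{sv}(R_{su}-\bar R_u)(R_{sv}-\bar R_v)}
{N^2\{(m_u-1)(m_v-1)+\Delta_{uv}-1\}}. \tag{3.1}
$$
This one formula covers all entries. For $u=v$ the braces equal $m_u(m_u-1)$, and for cells from different groups the numerator vanishes.

For a symmetric matrix $\Sigma$, let
$$
Q_W(\Sigma)=C^T(C\Sigma C^T)^+C,\qquad
Q_M(\Sigma)=Q_W(\operatorname{diag}\Sigma),\qquad
Q_A(\Sigma)=\frac{\Pi}{\operatorname{tr}(\Pi\Sigma)},
$$
where $\Pi=C^T(CC^T)^+C$ and $Q_A(\Sigma)=0$ if the trace vanishes. The Wald-type, modified ANOVA-type and ANOVA-type statistics are
$$
T_\ell=q_\ell(\sqrt n\,\hat p,\hat V_n),\qquad q_\ell(x,\Sigma)=x^TQ_\ell(\Sigma)x,\qquad \ell\in\{W,M,A\}.
$$
Each comes with a condition on $V$:

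- **(W)** $V$ is positive definite.
- **(M)** All diagonal entries of $V$ are positive.
- **(A)** $CVC^T\ne0$, or equivalently $\operatorname{tr}(\Pi V)>0$.

Note that (W) implies (A). Let $Z\sim N(0,V)$, and let $G_\ell$ be the distribution function of $q_\ell(Z,V)$.

**Lemma 3.1.** *Suppose that condition $(\ell)$ holds. Then $q_\ell$ is continuous at $(x,V)$ for every $x$. If (A) holds as well, then $G_\ell$ is continuous. For $\ell=W$, it is the $\chi^2$ distribution function with $\operatorname{rank}(C)$ degrees of freedom.*

## 4. The wild bootstrap

Let $W_1,W_2,\dots$ be i.i.d. weights, independent of the data, with mean $0$ and variance $1$. AKP use Rademacher weights. Put $R^*_{su}=W_s(R_{su}-\bar R_u)$, with cell means $\bar R_u^*$, and let $\hat p^*_u=\bar R^*_u/N$. The matrix $\hat V_n^*$ is given by (3.1) with $R^*$ in place of $R$. The bootstrap statistics are
$$
T^*_\ell=q_\ell(\sqrt n\,\hat p^*,\hat V_n^*).
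$$

We compare $\sqrt n\,\hat p^*$ with the randomly centered vector
$$
S_n=\sqrt n\Big(\hat p-\int\hat H\,dF\Big).
$$
With this centering, the first theorem does not involve the null hypothesis.

**Theorem 4.1.** *Suppose that Assumptions 1 and 2 hold. Let $\varphi$ be bounded, measurable and almost surely continuous at $(Z,V)$. Then*
$$
E\varphi(S_n,\hat V_n)\to E\varphi(Z,V)
\qquad\text{and}\qquad
E\big[\varphi(\sqrt n\,\hat p^*,\hat V_n^*)\mid X\big]\xrightarrow{p}E\varphi(Z,V).
$$

In particular, $\sqrt n\,\hat p^*$ is conditionally asymptotically normal, and both covariance estimators are consistent. The main theorem follows by choosing $\varphi$.

**Theorem 4.2.** *Let $\ell\in\{W,M,A\}$, and suppose that Assumptions 1 and 2 and condition $(\ell)$ hold.*

1. *Under $H_0$, the distribution of $T_\ell$ converges weakly to $G_\ell$.*
2. *Whether or not $H_0$ holds, the conditional distribution of $T_\ell^*$ given $X$ converges weakly to $G_\ell$ in probability.*
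3. *If (A) holds, as it does automatically for $\ell\in\{W,A\}$, then*
$$
\sup_{x\in\mathbb R}\big|P(T^*_\ell\le x\mid X)-P_{H_0}(T_\ell\le x)\big|\xrightarrow{p}0. \tag{4.1}
$$

*Here $P_{H_0}$ is any model that satisfies $H_0$ and Assumptions 1 and 2 with the same $V$, for instance $P$ itself when $H_0$ is true. For $\ell=W$, its limiting covariance matrix may be any positive definite matrix.*

Under $H_0$ and the conditions of part 3, the bootstrap $p$-value equals $1-G_\ell(T_\ell)+o_p(1)$. It is therefore asymptotically uniform, and the tests attain their nominal level in the limit.

## 5. Discussion of the assumptions

**The null distribution under an alternative.** The limits $G_A$ and $G_M$ depend on $V$, so $H_0$ alone does not determine them. When the data follow an alternative, the null distribution in the theorem of AKP must therefore be understood as the one with the same $V$. Theorem 4.2 makes this explicit.

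**Convergence of $V_n$.** Assumption 2 is not needed for (4.1). It suffices that the matrices $V_n$ of $P$ and $P_{H_0}$ differ by $o(1)$ and that all their accumulation points satisfy $(\ell)$ and (A). Indeed, $V_n$ is bounded by Assumption 1, so every subsequence has a further subsequence along which Theorem 4.2 applies.

**Random missingness.** Suppose that the indicators are random and independent of the responses and weights, and that the assumptions hold almost surely with a nonrandom $V$. The theorems then apply conditionally on the indicators, and dominated convergence removes the conditioning.

**Condition (M).** AKP state this condition as $\operatorname{Var}H(X_{su})>0$ for all cells. For fixed marginals, this implies (M). It forces $F_u$ to be nondegenerate, so that $\operatorname{Var}F_u(X_{su})>0$. Since $H-(m_u/N)F_u$ is nondecreasing,
$$
V_n(u,u)=\frac n{m_u}\operatorname{Var}H(X_{su})\ge\Big(\frac{m_u}N\Big)^2\operatorname{Var}F_u(X_{su}),
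$$
which is bounded away from zero.

**Condition (A).** This condition says that the denominator of $T_A$ does not vanish in the limit. AKP leave it implicit. The following example shows that without it (4.1) can fail for both $T_A$ and $T_M$.

Take $a=d=2$, $C=(1,-1,0,0)$, Rademacher weights and uniform marginals on $[0,1]$. The second group has $m$ complete subjects. The first has $m+1$ subjects, each with the same response $U_s$ at both times. Subject 1 is seen only at the first time, subject 2 only at the second, and the others at both. Then $H_0$ and the sample size assumption of AKP hold, and $V(u,u)=1/6$ for all $u$, but $CVC^T=0$.

Put $B_1=U_1-\frac12$ and $B_2=\frac12-U_2$. The two residuals $(R_{su}-\bar R_u)/N$ of a complete subject in the first group differ by $O(1/m)$. The braces in (3.1) equal $m^2-m$ on the diagonal and $m^2-m-1$ for the pair of cells of that group. Substitution gives, in probability,
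$$
mC\hat p\to B_1+B_2,\qquad mC\hat p^*\to W_1B_1+W_2B_2,
$$
while both $(m^2/n)C\hat V_nC^T$ and $(m^2/n)C\hat V_n^*C^T$ tend to $B_1^2+B_2^2$. Hence $T_A$ and $mT_M$ have the continuously distributed limits $(B_1+B_2)^2/(B_1^2+B_2^2)$ and $6(B_1+B_2)^2$. Given the data, the limits of $T_A^*$ and $mT_M^*$ take at most two values. Thus (4.1) fails.

## 6. Summary

The validity of the wild bootstrap for all three rank statistics follows from one $L^2$ approximation of the subject contributions and one application of the classical limit theorems. Ties, missing values and dependence within subjects require no case distinctions. The approximation uses only that the maps $L_s$ are linear, bounded, centered and independent. The weights need no moments beyond the second, so Gaussian and skewed weights are valid as well.

## Supplement: Proofs

*Proof of Lemma 3.1:*

Write $C=OC_0$, where $O$ has orthonormal columns and $C_0$ has full row rank. For positive definite $\Sigma$,
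$$
Q_W(\Sigma)=C_0^T(C_0\Sigma C_0^T)^{-1}C_0 .
$$
This matrix is continuous in $\Sigma$ and positive semidefinite with kernel $\ker C$. Recall that $\Pi=Q_W(I)$. Hence, in each of the three cases, $Q_\ell$ is continuous at $V$, and $Q_\ell(V)$ is positive semidefinite with kernel $\ker C$.

Now $G_\ell$ is the law of $\gamma^TB\gamma$, where $\gamma$ is standard normal and $B=V^{1/2}Q_\ell(V)V^{1/2}$. Under (A) we have $CV^{1/2}\ne0$, so $B\ne0$. Level sets of a nonconstant polynomial have Lebesgue measure zero, so $G_\ell$ is continuous. For $\ell=W$, the matrix $B$ is an orthogonal projection of rank $\operatorname{rank}(C)$. ∎

*Proof of Theorem 4.1:*

We use the following textbook fact.

> **(L)** For each $n$, let $Y_{n1},\dots,Y_{nn}$ be independent centered random vectors of fixed dimension. Suppose that the variables $n|Y_{ns}|^2$ are uniformly integrable and that $\sum_sEY_{ns}Y_{ns}^T\to\Sigma$. Then $\sum_sY_{ns}\xrightarrow{d}N(0,\Sigma)$ and $\sum_sY_{ns}Y_{ns}^T\xrightarrow{p}\Sigma$.

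The first conclusion is the Lindeberg–Feller theorem (van der Vaart, 1998, Proposition 2.27). The second is the weak law of large numbers, obtained by truncating $nY_{ns}Y_{ns}^T$ at a large fixed level and applying Chebyshev's inequality.

**Step 1: A common representation.** For an array $y=(y_1,\dots,y_n)$ of vectors in $\mathbb R^{ad}$, define its sum, its centered version and its covariance estimate by
$$
y_\bullet=\sum_sy_s,\qquad y_s^\circ=y_s-\Lambda_sy_\bullet,\qquad
\Gamma(y)_{uv}=\rho_{uv}\sum_sy^\circ_{su}y^\circ_{sv}.
$$
Here $\rho_{uv}=m_um_v/\{(m_u-1)(m_v-1)+\Delta_{uv}-1\}$, which tends to $1$ because $0\le\Delta_{uv}\le m_u$. Consider the arrays
$$
\eta_s=L_s(\hat H),\qquad \eta_s^*=W_s\eta_s^\circ,\qquad \xi_s=L_s(H),\qquad \xi^*_s=W_s\xi_s .
$$
The operation $\circ$ subtracts cell means, so $\eta^\circ_{su}=\sqrt n\,\lambda_{su}(R_{su}-\bar R_u)/(Nm_u)$. The same formula holds for $(\eta^*)^\circ$ with $R^*$ in place of $R$. Therefore
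$$
(S_n,\hat V_n)=\big(\eta_\bullet,\Gamma(\eta)\big),\qquad
(\sqrt n\,\hat p^*,\hat V_n^*)=\big(\eta^*_\bullet,\Gamma(\eta^*)\big). \tag{S.1}
$$

**Step 2: The estimate.** We claim that both pairs $(y,x)=(\eta,\xi)$ and $(y,x)=(\eta^*,\xi^*)$ satisfy
$$
\|y_s-x_s\|=O(n^{-1}),\qquad \|y_\bullet-x_\bullet\|=O(n^{-1/2}). \tag{S.2}
$$

Write $\hat H-H=\sum_th_t$, where $h_t(z)=N^{-1}\sum_u\lambda_{tu}\{c(z-X_{tu})-F_u(z)\}$. Then $Eh_t(z)=0$ and $|h_t(z)|\le d/N$ for all $z$. By linearity and Assumption 1,
$$
\eta_s-\xi_s=\sum_tD_{st},\qquad D_{st}=L_s(h_t),\qquad |D_{st}|=O(n^{-3/2}),
$$
where the bound is deterministic. The vector $D_{st}$ depends only on $X_s$ and $X_t$. For $s\ne t$, it integrates to zero over $X_s$ by (2.1), and over $X_t$ because $Eh_t(z)=0$. Hence $E\,D_{st}^TD_{s't'}=0$ whenever some subject occurs exactly once among $s,t,s',t'$. This leaves at most $3n^2$ quadruples in total, and $n$ quadruples for a given value of $s=s'$. Each contributes $O(n^{-3})$, which proves (S.2) for the first pair.

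In either pair, the $x_s$ are independent and centered with $\|x_s\|=O(n^{-1/2})$, so $\|x_\bullet\|=O(1)$. Since $|\Lambda_s|=O(n^{-1})$, the bounds (S.2) imply
$$
\|y_s^\circ-x_s\|\le\|y_s-x_s\|+|\Lambda_s|\,\|y_\bullet\|=O(n^{-1}). \tag{S.3}
$$
By (S.3) for the first pair, the vectors $\eta_s^*-\xi_s^*=W_s(\eta^\circ_s-\xi_s)$ have $L^2$ norm $O(n^{-1})$. They are orthogonal in $L^2$, because the weights are centered and independent of each other and of $X$. This proves (S.2), and hence (S.3), for the second pair.

**Step 3: The limit.** For both pairs, (S.3) and the Cauchy–Schwarz inequality give
$$
E\Big|\sum_sy_s^\circ y_s^{\circ T}-\sum_sx_sx_s^T\Big|
\le\sum_s\|y_s^\circ-x_s\|\big(\|y_s^\circ\|+\|x_s\|\big)=O(n^{-1/2}). \tag{S.4}
$$
Let $(W_s')$ be an independent copy of the weights, and let $\hat p^{**}$ and $\hat V_n^{**}$ be the estimators built from it and the same data. Apply (L) to the stacked vectors
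$$
Y_{ns}=(\xi_s,\;W_s\xi_s,\;W_s'\xi_s).
$$
Their covariance matrices sum to $\operatorname{diag}(V_n,V_n,V_n)$. Uniform integrability holds because $n|Y_{ns}|^2$ is bounded by a constant times $1+W_s^2+W_s'^2$. By (S.1), (S.2) and (S.4), we obtain
$$
(S_n,\sqrt n\,\hat p^*,\sqrt n\,\hat p^{**})\xrightarrow{d}(Z,Z',Z''),\qquad
\hat V_n,\ \hat V_n^*,\ \hat V_n^{**}\xrightarrow{p}V,
$$
where $Z,Z',Z''$ are independent $N(0,V)$ vectors. The first assertion follows from the continuous mapping theorem.

For the second, put $\mu=E\varphi(Z,V)$ and $\Phi_n=E[\varphi(\sqrt n\,\hat p^*,\hat V_n^*)\mid X]$. The two resamples are i.i.d. given $X$, so the same joint convergence yields
$$
E\Phi_n\to\mu,\qquad
E\Phi_n^2=E\big[\varphi(\sqrt n\,\hat p^*,\hat V_n^*)\,\varphi(\sqrt n\,\hat p^{**},\hat V_n^{**})\big]\to\mu^2 .
$$
Thus $E(\Phi_n-\mu)^2\to0$. ∎

*Proof of Theorem 4.2:*

Under $H_0$, each component of $CF$ is the normalized distribution function of the zero signed measure, so $C\int\hat H\,dF=0$. Since $q_\ell(x,\Sigma)$ depends on $x$ only through $Cx$, it follows that $T_\ell=q_\ell(S_n,\hat V_n)$ under $H_0$. By Lemma 3.1, Theorem 4.1 applies to $\varphi=\psi\circ q_\ell$ for every bounded continuous $\psi$. This proves parts 1 and 2.

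Under (A), $G_\ell$ is continuous, so we may also take $\varphi=\mathbf 1\{q_\ell\le x\}$. Both distribution functions in (4.1) then converge to $G_\ell(x)$ at every $x$, the first in probability. For $\ell=W$, this limit is the same for all positive definite $V$.

Finally, fix $k\ge2$ and choose $x_1,\dots,x_{k-1}$ with $G_\ell(x_j)=j/k$. By monotonicity, every distribution function $G$ satisfies
$$
\sup_x|G(x)-G_\ell(x)|\le\max_j|G(x_j)-G_\ell(x_j)|+\frac1k .
$$
Since $k$ is arbitrary, both convergences are uniform in $x$, which proves (4.1). ∎
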